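# Monodromy of the Gauss hypergeometric function of a matrix argument and the largest eigenvalue of a beta $F$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The largest eigenvalue distribution of a beta $F$-matrix is given by a Gauss hypergeometric function of an $m\times m$ matrix argument, which solves Muirhead's system of rank $2^m$. We give explicit matrices for the monodromy of this system, up to semisimplification, and a necessary and sufficient condition for irreducibility. For irreducible systems, we extend Schwarz's list of finite monodromy groups to all $m$ and $\beta$. Suppose in addition that $m\ge2$ and that at most one of the three exponent differences lies in $\frac12+\mathbb Z$. Then the differential Galois group contains $SL(2^m)$ for nonintegral $\beta$, and for odd $\beta$ it is a spin group up to scalars and finite index. We also find the exact holonomic rank of the largest eigenvalue distribution as a function of the population roots. For real data with $p\ge m$ denominator degrees of freedom, the rank is $1$ if $p-m$ is odd and $m+1$ if $p-m$ is even. In the second case, for $m\ge2$, the distribution function is not Liouvillian.

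## 1 Introduction

Roy's test rests on the distribution of the largest eigenvalue of a ratio of two Wishart matrices. Khatri [17] obtained finite series for this distribution under a parity condition on the degrees of freedom, and Chiani [3] obtained a Pfaffian in the real null case. For a general covariance matrix, Dubbs and Edelman [6] expressed the distribution by the function ${}_2F_1$ of a matrix argument for every $\beta>0$. Shimizu and Hashiguchi [27] treated the singular case for $\beta=1,2,4$, and observed that their series is finite when $(p-m+1)\beta/2-1$ is a positive integer. Hashiguchi et al. [12] evaluated the real function by the holonomic gradient method (HGM), using the differential system of Muirhead [20], which has rank $2^m$. These results raise two questions. Does a closed form exist when the series is infinite? How small can the differential system be made?

For $m=1$, such questions are answered by the monodromy group. Schwarz [24] listed the Gauss equations with finite monodromy, and Beukers and Heckman [2] developed the corresponding theory for ${}_nF_{n-1}$. For $m=2$, Koornwinder and Sprinkhuizen-Kuyper [18] related the matrix function to Appell's $F_4$, whose irreducible and finite monodromy groups were found by Kato [15, 16]. Goto [10] and Goto and Koike [11] studied Lauricella's $F_C$, which is a different extension of $F_4$. Theorems 3–5 below overlap with these works when $m=2$.

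For general $m$, Muirhead's system was studied by Kaneko [14], Yan [29] and Ibukiyama et al. [13], and its confluent form by Görlach et al. [9]. Beerends and Opdam [1] identified ${}_2F_1$ with a special Heckman–Opdam function, so an affine Hecke algebra is known to act on its branches. The $2^m$-dimensional spin representation of that algebra was studied by de Gier and Nichols [4] and by Stokman and Vlaar [28]. For generic $\beta$, the former found its exceptional parameters and invariant subspaces. The statistical values $\beta=1,2,4$ are not generic.

In this paper, we treat all $m$ and $\beta$. Section 2 describes how Muirhead's system degenerates when one eigenvalue approaches $0$, $1$ or $\infty$. Section 3 gives a formula for the holonomic rank of ${}_2F_1$, the monodromy matrices and the irreducibility criterion. Section 4 concerns irreducible systems. There we find all finite monodromy groups, and we determine the semisimple part of the differential Galois group when at most one exponent difference lies in $\frac12+\mathbb Z$. Section 5 answers the second question above for every $\beta>0$ and the first for real data.

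## 2 Muirhead's system for ${}_2F_1^{(\beta;m)}$

Put $\theta=\beta/2$, $e(z)=\exp(2\pi\sqrt{-1}\,z)$, $t=e(-\theta)$ and $\mathbb N=\{0,1,2,\dots\}$. Let $C^\beta_\kappa$ be the Jack polynomial, and let $(a)_\kappa=\prod_i(a-(i-1)\theta)_{\kappa_i}$. For a matrix $X$ with eigenvalues $x_1,\dots,x_m$, we write
$$F_m(a,b;c)={}_2F_1^{(\beta;m)}(a,b;c;X)=\sum_{k=0}^\infty\sum_{\kappa\in P^k_m}\frac{(a)_\kappa(b)_\kappa}{(c)_\kappa}\frac{C^\beta_\kappa(X)}{k!},$$
where $P_m^k$ is the set of partitions of $k$ with at most $m$ parts. Whenever this function is used, we assume
$$\theta>0,\qquad c-j\theta\notin-\mathbb N\quad(0\le j<m).\tag{1}$$

We use the following facts from [14, 20, 29]. The series converges for $\max|x_i|<1$ and is holomorphic in $(a,b,c)$. It satisfies the Euler relations
$${}_2F_1(a,b;c;X)=|I-X|^{-a}\,{}_2F_1(a,c-b;c;-X(I-X)^{-1})=|I-X|^{c-a-b}\,{}_2F_1(c-a,c-b;c;X),\tag{2}$$
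so it extends holomorphically to the region where all $\operatorname{Re}x_i<1/2$. Define the *exponent differences*
$$\lambda=1-c+(m-1)\theta,\qquad\mu=c-a-b,\qquad\nu=a-b,$$
and put $\vartheta_i=x_i\partial_i$. Muirhead's system is $M_1f=\dots=M_mf=0$, where
$$M_i=\vartheta_i(\vartheta_i-\lambda)-x_i(\vartheta_i+a)(\vartheta_i+b)+\theta\sum_{j\ne i}\frac{x_i(1-x_j)}{x_i-x_j}(\vartheta_i-\vartheta_j).\tag{3}$$
Under (1), the symmetric solutions holomorphic at the origin are exactly the multiples of $F_m(a,b;c)$.

The system itself is defined for all complex $a,b,c,\theta$. The operators $L_i=x_i^{-1}M_i$ satisfy
$$[L_i,L_j]=\theta\,\frac{2x_ix_j-x_i-x_j}{(x_i-x_j)^2}(L_i-L_j).$$
As in [12, 13], the $2^m$ square-free derivatives of $f$ therefore satisfy an integrable Pfaffian system. It is polynomial in the parameters, and it is holomorphic where the $x_i$ are distinct and different from $0$ and $1$. We denote its solution space at a base point $0<x_1<\dots<x_m<1/2$ by $\mathcal S=\mathcal S_m(a,b,c)$.

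Three substitutions preserve the form of (3):

- exchanging $a$ and $b$ replaces $\nu$ by $-\nu$;
- $x_i\mapsto1-x_i$ exchanges $\lambda$ and $\mu$;
- $f(x)=\prod_i(-x_i)^{-a}\tilde f(1/x_1,\dots,1/x_m)$ gives the parameters $(a,\,a+\lambda,\,1+\nu+(m-1)\theta)$, and so replaces $(\lambda,\nu)$ by $(-\nu,-\lambda)$.

Thus we may permute $\lambda,\mu,\nu$ and change their signs. This permutes the points $0,1,\infty$ and multiplies the solutions by powers of $|X|$ and $|I-X|$. We call these operations the *symmetries*.

The system has regular singularities. To see this, put $D_l=(x_i-x_j)\partial_l$ near a generic point of $x_i=x_j$, and put $D_l=\vartheta_l$ near a generic point of $x_i=0$. The equations reduce each $D_l^2f$ to a first-order expression in $D_1,\dots,D_m$ with holomorphic coefficients. In the basis of square-free products of the $D_l$, the system is then Fuchsian on transversal lines. The symmetries cover $x_i=1,\infty$, and Deligne's criterion [5, II.4.1] applies. Consequently, the differential Galois group is the Zariski closure of the monodromy group.

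Since (3) is symmetric in the variables, the braid group $\Gamma$ of $m$ unordered points of $\mathbb C\setminus\{0,1\}$ acts on $\mathcal S$. We call this action the monodromy. Ordering the points only replaces $\Gamma$ by a subgroup of finite index. The generators of $\Gamma$, all taken counterclockwise, are the loop $T_0$ of $x_1$ around $0$, the half twists $T_i$ of $x_i,x_{i+1}$ for $1\le i<m$, and the loop $T_m$ of $x_m$ around $1$. For $m\ge2$ they satisfy
$$T_iT_j=T_jT_i\ \ (|i-j|\ge2),\qquad T_iT_{i+1}T_i=T_{i+1}T_iT_{i+1}\ \ (1\le i\le m-2),$$
$$(T_0T_1)^2=(T_1T_0)^2,\qquad(T_{m-1}T_m)^2=(T_mT_{m-1})^2.\tag{4}$$
In a product, the rightmost loop is traversed first. Put
$$T_\infty=Y_1=T_{m-1}\cdots T_1T_0T_1\cdots T_{m-1}T_m,\qquad Y_{k+1}=T_{m-k}^{-1}Y_kT_{m-k}^{-1}.$$
Move the base point through the lower half-plane to negative values with $1\ll|x_1|\ll\dots\ll|x_m|$. Then $Y_k$ is the rotation of $x_{m+1-k}$ about the origin.

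For $P\in\{0,1,\infty\}$, let $\Gamma_P$ be the braid group of $m-1$ points while the remaining point stays very close to $P$. The groups $\Gamma_0,\Gamma_1,\Gamma_\infty$ commute with $T_0,T_m,T_\infty$, respectively. Note that $T_2,\dots,T_m\in\Gamma_0$.

**Lemma 1.** *The following statements hold for all parameters.*

*(i) The $\Gamma_\infty$-module $\mathcal S$ has the same composition factors as*
$$\mathcal S_{m-1}(a,b-\theta,c-\theta)\oplus\mathcal S_{m-1}(a-\theta,b,c-\theta).$$
*The summands have exponent differences $(\lambda,\mu,\nu\pm\theta)$. If $\nu\notin\mathbb Z$, they are the eigenspaces of $T_\infty$. The analogous statements hold for $\Gamma_0$ with $(\lambda\pm\theta,\mu,\nu)$ and for $\Gamma_1$ with $(\lambda,\mu\pm\theta,\nu)$, up to characters that are trivial on half twists.*

*(ii) We have*
$$(T_0-1)(T_0-e(\lambda))=(T_m-1)(T_m-e(\mu))=(T_i-1)(T_i+t)=0\quad(1\le i<m)\tag{5}$$
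*and $(T_\infty-e(-a))(T_\infty-e(-b))=0$. For $T_0$, $T_m$ and $T_\infty$, the trace is $2^{m-1}$ times the sum of the two roots.*

*Proof.* By regularity, near $x_m=\infty$ every solution is a convergent series in powers of $x_m$ and $\log x_m$. Its coefficients depend on $x'=(x_1,\dots,x_{m-1})$. The indicial part of $M_m$ is $(\vartheta_m+a)(\vartheta_m+b)$. Hence, for $\nu\notin\mathbb Z$, every solution has the form
$$(-x_m)^{-a}\{f_0(x')+O(x_m^{-1})\}+(-x_m)^{-b}\{g_0(x')+O(x_m^{-1})\}\tag{6}$$
without logarithms, and it is determined by $f_0$ and $g_0$. For $i<m$, the term $j=m$ of $M_i$ tends to $\theta x_i(\vartheta_i-\vartheta_m)$. Therefore $f_0$ and $g_0$ lie in the two spaces in (i). The map $f\mapsto(f_0,g_0)$ is $\Gamma_\infty$-equivariant, and it is bijective by comparison of dimensions. The symmetries give the statements at $0$ and $1$.

Along $s=x_{i+1}-x_i=0$, the indicial roots of $M_i$ are $0$ and $1-2\theta$. For $2\theta\notin\mathbb Z$, every solution is a sum of solutions $f$ and $s^{1-2\theta}g$, where $f,g$ are holomorphic and are determined by their values on $s=0$. By this uniqueness, $f$ and $g$ are symmetric in $x_i,x_{i+1}$. Thus $T_i$ acts on the two parts by $1$ and $-t$.

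This proves the lemma for generic parameters. The monodromy matrices are entire functions of the parameters, so the relations and the equalities of traces persist for all parameters. Traces determine composition factors. ∎

Let $\mathcal H$ be the affine Hecke algebra defined by (4) and (5), and let $\mathcal H_0$ be the subalgebra generated by $T_0,\dots,T_{m-1}$. We use the Bernstein decomposition [19, 28]: the $Y_k$ commute, and
$$\mathcal H=\mathbb C[Y_1^{\pm1},\dots,Y_m^{\pm1}]\,\mathcal H_0=\mathcal H_0\,\mathbb C[Y_1^{\pm1},\dots,Y_m^{\pm1}].\tag{7}$$
Moreover, $\mathcal H_0$ is free of rank $2^m$ over the subalgebra generated by $T_1,\dots,T_{m-1}$.

## 3 Holonomic rank and monodromy of ${}_2F_1^{(\beta;m)}$

The *holonomic rank* $\operatorname{rk}f$ is the dimension over $\mathbb C(x_1,\dots,x_m)$ of the span of all partial derivatives of $f$. It is the smallest size of a rational Pfaffian system that has $f$ as a component of a solution.

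The function $F=F_m(a,b;c)$ is fixed by $T_0,\dots,T_{m-1}$, so $U=\mathcal HF$ is the span of its branches. Since the singularities are regular, $\operatorname{rk}F=\dim U$. We put $F_0=1$.

**Lemma 2.** *Assume (1) and $\operatorname{Re}a\le\operatorname{Re}b$. Suppose that none of $a,b,c-a,c-b$ lies in $-\mathbb N$. Then*
$$(T_\infty-e(-a))F=(-x_m)^{-b}\{g_0(x')+g_1(x')x_m^{-1}+\cdots\},\tag{8}$$
*where $g_0$ is a nonzero multiple of $F_{m-1}(a-\theta,b;c-\theta)$. Moreover,*
$$\operatorname{rk}F\ge\operatorname{rk}F_{m-1}(a,b-\theta;c-\theta)+\operatorname{rk}F_{m-1}(a-\theta,b;c-\theta).\tag{9}$$

*Proof.* Put $N=T_\infty-e(-a)$. If $b-a\in\mathbb N$, the indicial equation shows that every solution has the form (6) with the second series multiplied by $\log(-x_m)$. In all cases, therefore, the elements of $N\mathcal S$ have the form (8), with $g_0\in\mathcal S_{m-1}(a-\theta,b,c-\theta)$.

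Let $\ell(f)$ be the coefficient of $(-x_m)^{-a}$ in $f$ if $a\neq b$, and the coefficient of $(-x_m)^{-a}\log(-x_m)$ if $a=b$. Then $\ell$ is an equivariant map into $\mathcal S_{m-1}(a,b-\theta,c-\theta)$, and it vanishes on $N\mathcal S$. Hence
$$\dim U\ge\dim\ell(U)+\dim NU.\tag{10}$$

The expansion of $F$ as $x_m\to-\infty$ is uniform for $x'$ on a small torus $|x_i|=\varepsilon_i$ with distinct radii. The function $F$ is holomorphic in the enclosed polydisc. By the maximum principle, the coefficients of the expansion extend holomorphically to this polydisc, and the expansion remains valid there. The coefficients are symmetric near the origin. Thus $\ell(F)$ and the leading coefficient $g_0$ of $NF$ are multiples of the two functions in (9).

At $x'=0$, the function $F$ is the classical Gauss function. By its connection formulas [21, (15.8.2), (15.8.8)], the two multipliers are finite nonzero multiples of
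$$\frac1{\Gamma(b)\Gamma(c-a)}\qquad\text{and}\qquad\frac1{\Gamma(a)\Gamma(c-b)},\tag{11}$$
respectively. Neither vanishes. Since $\ell(U)$ and $NU$ are stable under $\Gamma_\infty$, (10) gives (9). ∎

**Theorem 1.** *Assume (1). Let $J$ be the least $j\in\mathbb N$ such that $a-j\theta$ or $c-b-j\theta$ lies in $-\mathbb N$, with $J=\infty$ if there is none. Define $J'$ in the same way with $a$ and $b$ exchanged. Then*
$$\operatorname{rk}F_m(a,b;c)\le\sum_{i=0}^{\min(J,m)}\binom mi,$$
*with equality if $J'\ge m$. In particular, the rank is $2^m$ if and only if $J\ge m$ and $J'\ge m$.*

*Proof.* For the upper bound we may assume $J<m$. Then $(a,b,c)$ lies on a plane $a=J\theta-k$ or $c-b=J\theta-k$ with $k\in\mathbb N$. Since $\dim U$ is lower semicontinuous, it suffices to treat a generic point of that plane. In particular, we may assume $\nu\notin\mathbb Z+\theta\mathbb Z$.

Apply (6) successively to $x_m,x_{m-1},\dots,x_1$. This decomposes $\mathcal S$ into $2^m$ joint eigenlines of the $Y_k$, indexed by the choice of the first or second series at each step. As in the proof of Lemma 2, the component of $F$ on each line is a multiple of a product of factors (11).

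A first choice leaves $a$ and $c-b$ unchanged, while a second choice lowers both by $\theta$. Hence the component vanishes if there are more than $J$ second choices. By (7), $U=\mathbb C[Y_1^{\pm1},\dots,Y_m^{\pm1}]F$. Its dimension is at most the number of nonzero components, which proves the upper bound.

Now let $J'\ge m$. We prove equality by induction on $m$, the cases $m=0$ and $J=0$ being trivial. In the remaining cases (9) applies, since it is symmetric in $a$ and $b$. The two functions on its right side have the indices $(J,J'-1)$ and $(J-1,J')$. The induction hypothesis and Pascal's rule give the lower bound. ∎

We call the parameters *nonresonant* if
$$a-j\theta,\quad b-j\theta,\quad c-a-j\theta,\quad c-b-j\theta\ \notin\mathbb Z\qquad(0\le j<m).\tag{12}$$
Equivalently, $\pm\lambda\pm\mu\pm\nu+k\theta$ is never an odd integer for $k=m-1,m-3,\dots,1-m$. This condition is invariant under the symmetries, and it is inherited by the six systems of order $m-1$ in Lemma 1.

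**Lemma 3.** *Under (12), the module $\mathcal S$ is irreducible and $T_m$ is not a scalar.*

*Proof.* The case $m=1$ is classical. Let $m\ge2$. By Lemma 1 and induction, $\mathcal S$ has two composition factors under $\Gamma_0$. Both have dimension $2^{m-1}$, and $T_m$ is nonscalar on each. A proper nonzero $\Gamma$-submodule $W$ would therefore have dimension $2^{m-1}$, with $T_m$ nonscalar on it.

The composition factors under $\Gamma_1$ also have dimension $2^{m-1}$, so $W$ would be irreducible under $\Gamma_1$. Since $T_m$ commutes with $\Gamma_1$, this contradicts Schur's lemma. ∎

Let $u,v$ be a basis of $\mathbb C^2$. Define
$$K_0v=u,\qquad K_0u=(1+e(\lambda))u-e(\lambda)v,$$
$$K_1u=e(-a)v,\qquad K_1v=(1+e(\mu))v-e(\mu+a)u.$$
Let $R$ fix $u\otimes u$ and $v\otimes v$, and let
$$R(u\otimes v)=v\otimes u,\qquad R(v\otimes u)=t\,u\otimes v+(1-t)\,v\otimes u.$$
On $(\mathbb C^2)^{\otimes m}$, let $T_0$ act by $K_0$ on the first factor, $T_m$ by $K_1$ on the last factor, and $T_i$ by $R$ on the factors $i,i+1$. We denote these matrices by $\rho(a,b,c,\theta)$. This is the spin representation of [4, 28], and the use of an induced module in the next proof follows [28].

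**Theorem 2.** *For all parameters, the monodromy has the same composition factors as $\rho(a,b,c,\theta)$. Under (12), the two are isomorphic. For all parameters, the operators $N_i=T_i-1$ on $\mathcal S$ satisfy*
$$N_1T_0N_1=-(1+e(\lambda))N_1,\quad N_{m-1}T_mN_{m-1}=-(1+e(\mu))N_{m-1},\quad N_1N_2N_1=tN_1,\tag{13}$$
*where $m\ge2$ in the first two identities and $m\ge3$ in the third.*

*Proof.* The operator $R-1$ has rank one. It sends $u\otimes v$ to $\omega=v\otimes u-u\otimes v$ and sends $v\otimes u$ to $-t\omega$. This gives (5), (13) and $N_2N_1N_2=tN_2$ for $\rho$. These identities and their translates imply (4), so $\rho$ is an $\mathcal H$-module. The vector $w=u^{\otimes m}$ satisfies
$$T_iw=w\quad(1\le i<m),\qquad T_\infty w=e(-a)w.\tag{14}$$
Indeed, $T_m$ changes the last factor into $e(-a)v$, the half twists move this factor to the first position, and $T_0$ changes $v$ back into $u$.

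Let $\mathcal M$ be the universal $\mathcal H$-module generated by a vector satisfying (14). Each $Y_k$ acts on the generator by $e(-a)$, so (7) gives $\dim\mathcal M\le2^m$. Take generic real parameters with $\theta>0$. The solution
$$\prod_i(-x_i)^{-a}\ {}_2F_1^{(\beta;m)}(a,a+\lambda;1+\nu+(m-1)\theta;X^{-1})$$
satisfies (14), and it generates $\mathcal S$ by Lemma 3. Hence $\mathcal M\cong\mathcal S$ is irreducible.

It follows that every $2^m$-dimensional $\mathcal H$-module containing a nonzero vector satisfying (14) is isomorphic to $\mathcal S$. In particular, $\rho\cong\mathcal S$. The equality of traces and the identities (13) extend analytically to all parameters. Under (12), Lemma 3 turns the equality of traces into an isomorphism. ∎

**Theorem 3.** *The monodromy is irreducible if and only if (12) holds. If (12) holds and the parameters are real, the monodromy preserves a nondegenerate Hermitian form.*

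*Proof.* Sufficiency is Lemma 3. If (12) fails, the symmetries allow us to assume that $a-j\theta\in\mathbb Z$ for some $0\le j<m$. The matrices $\rho$ depend only on $e(a),e(b),e(c),e(\theta)$, so by Theorem 2 we may take $a=j\theta$. For $\theta>0$ and generic $b,c$, Theorem 1 gives $0<\dim U<2^m$, and so $\rho$ is reducible. Reducibility of $\rho$ is a Zariski closed condition on $e(b),e(c),e(\theta)$. It therefore holds for all $b,c,\theta$.

Let $w^*$ be the coordinate functional of $v^{\otimes m}$. It is fixed by the half twists, and
$$w^*\circ T_\infty=e(\lambda+\mu+a)t^{m-1}w^*=e(-b)w^*.$$
By the proof of Theorem 2, the dual of $\rho(a,b,c,\theta)$ has the same traces as $\rho(-b,-a,-c,-\theta)$, first generically and then for all parameters. Since (3) is symmetric in $a,b$, these are also the traces of $\rho(-a,-b,-c,-\theta)$.

For real parameters, the last representation is the complex conjugate of $\rho(a,b,c,\theta)$. An irreducible representation whose dual and conjugate are isomorphic preserves a nondegenerate Hermitian form. ∎

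## 4 Differential Galois group and Schwarz's list

Throughout this section, $m\ge2$ and (12) holds. Let $G$ be the Zariski closure of the monodromy group. It is reductive, because $\mathcal S$ is irreducible. Let $G^0$ be its identity component and $\mathfrak g$ the derived algebra of its Lie algebra. Let $h$ be the number of $\lambda,\mu,\nu$ that lie in $\frac12+\mathbb Z$.

We call three numbers a *Schwarz triple* if the classical Gauss equation with these exponent differences has irreducible monodromy with finite projective image. We use the following parts of Schwarz's list [24].

- No entry of a Schwarz triple is an integer.
- A rational irreducible triple with two entries in $\frac12+\mathbb Z$ is a Schwarz triple. In every other Schwarz triple, all denominators belong to $\{2,3,4,5\}$.
- If one entry lies in $\frac12+\mathbb Z$, the property depends only on the entries up to sign and modulo $\mathbb Z$.
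- For $s\notin\frac12+\mathbb Z$, the triple $(s,s,\frac12)$ is a Schwarz triple exactly when $s\in\pm\frac13+\mathbb Z$.

**Lemma 4.** *If $h\le1$, the normal subgroup $\Delta\subset\Gamma$ generated by the half twists acts irreducibly on $\mathcal S$.*

*Proof.* The group $\Gamma/\Delta$ is abelian. It is generated by $T_0$ and $T_m$, and $T_\infty\equiv T_0T_m$ in it. Since $G$ is reductive, $\operatorname{End}_\Delta(\mathcal S)$ is a direct sum of characters of $\Gamma/\Delta$. The trivial character occurs once, by Schur's lemma.

A nontrivial character $\chi$ would give $\mathcal S\cong\mathcal S\otimes\chi$, and hence $\operatorname{tr}g=0$ whenever $\chi(g)\ne1$. This would apply to at least two of $T_0,T_m,T_\infty$, and Lemma 1(ii) would give $h\ge2$. Thus $\operatorname{End}_\Delta(\mathcal S)=\mathbb C$. By Clifford's theorem, $\mathcal S$ is a semisimple $\Delta$-module, so it is irreducible. ∎

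**Theorem 4.** *Assume $m\ge2$ and (12).*

*(i) If $\beta\notin\mathbb Z$ and $h\le1$, then $\mathfrak g=\mathfrak{sl}(2^m)$.*

*(ii) Let $\beta$ be an odd integer. If $h=0$, then $\mathfrak g\cong\mathfrak{so}(2m+2)$, acting by a half-spin representation. If $h=1$, then $\mathfrak g\cong\mathfrak{so}(2m+1)$, acting by the spin representation.*

*(iii) Let $\beta$ be an even integer, and let $H\subset GL(2)$ be the monodromy group of the classical equation with parameters $a,b,c$. Then the monodromy group is generated by $H\otimes\dots\otimes H$ and the permutations of the $m$ factors.*

The induction in (i) is modeled on the density arguments for Jones representations in [8].

*Proof.* Part (iii) follows from Theorem 2, because $R$ is the transposition when $t=1$.

*Proof of (i).* The half twist $T_1$ is semisimple. Its eigenvalues are $1$ and $-t\ne\pm1$, with multiplicities in the ratio $3:1$. An operator with these two eigenvalues cannot permute the summands of a direct sum nontrivially. It also cannot be a tensor product of two nonscalar operators.

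By Lemma 4, $G$ therefore permutes the summands of no nontrivial direct sum decomposition of $\mathcal S$. Likewise, $G$ lies in no group $GL(W)\otimes GL(W')$ with both dimensions greater than one. Clifford's theorem now shows that $G^0$ is either scalar or irreducible. By the symmetries, we assume $\mu,\nu\notin\frac12+\mathbb Z$.

Let $m=2$, and suppose that $G^0$ is scalar. Then the image of $\Delta$ is a finite primitive group of degree four generated by reflections of order at least three. In the classification of Shephard and Todd [26], the only such group is $G_{32}$, whose reflections have order three. Thus $\theta\in\pm\frac16+\mathbb Z$.

By Lemma 1, both $(\lambda\pm\theta,\mu,\nu)$ are Schwarz triples. The numbers $\lambda\pm\theta$ have denominators in $\{2,3,4,5\}$ and differ by $\pm\frac13$ modulo $\mathbb Z$. They must be $\frac13$ and $\frac23$ modulo $\mathbb Z$, and $\lambda\in\frac12+\mathbb Z$. In the Schwarz triples $(\lambda,\mu\pm\theta,\nu)$, the numbers $\mu\pm\theta$ again have denominators in $\{2,3,4,5\}$, because $\nu\notin\frac12+\mathbb Z$. This gives $\mu\in\frac12+\mathbb Z$, a contradiction.

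Hence $\mathfrak g$ is irreducible. Every proper irreducible semisimple subalgebra of $\mathfrak{sl}(4)$ preserves a nondegenerate bilinear form, unique up to a scalar. An operator with eigenvalues $1,1,1,-t$ cannot preserve such a form up to a scalar. Therefore $\mathfrak g=\mathfrak{sl}(4)$.

Let $m\ge3$, and let $V_\pm$ be the two composition factors under $\Gamma_0$. By induction, a Levi subalgebra $\mathfrak s\subset\mathfrak g$ for the closure of $\Gamma_0$ maps onto each $\mathfrak{sl}(V_\pm)$. In particular, $G^0$ is not scalar, so $\mathfrak g$ is irreducible. Identify $\mathcal S$ with $V_+\oplus V_-$ as an $\mathfrak s$-module. Goursat's lemma leaves two cases.

In the first case, $\mathfrak s=\mathfrak{sl}(V_+)\oplus\mathfrak{sl}(V_-)$. The spaces $\operatorname{Hom}(V_+,V_-)$ and $\operatorname{Hom}(V_-,V_+)$ are irreducible $\mathfrak s$-modules that occur once in $\operatorname{End}\mathcal S$. Since $\mathfrak g$ is irreducible, it contains both. Thus $\mathfrak g=\mathfrak{sl}(\mathcal S)$.

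In the second case, $V_-$ is projectively isomorphic to $V_+$ or to its dual under $\Gamma_0$. The eigenvalues of the half twist $T_2\in\Gamma_0$ exclude the dual. Hence $\mathcal S=W\otimes\mathbb C^2$ and $\mathfrak s=\mathfrak{sl}(W)\otimes1$, where $\dim W\ge4$. As an $\mathfrak s$-module,
$$\mathfrak g=(\mathfrak{sl}(W)\otimes A)\oplus(1\otimes\mathfrak b),\qquad1\in A\subset\operatorname{End}\mathbb C^2,\quad\mathfrak b\subset\mathfrak{sl}(2).$$
For matrix units we have $[E_{12}\otimes y,E_{23}\otimes z]=E_{13}\otimes yz$. So $A$ is an associative algebra, and it is normalized by $\mathfrak b$.

If $A=\mathbb C$, then $G$ normalizes $\mathfrak s$ and preserves the tensor decomposition, which is impossible. Any other proper subalgebra $A$ has one or two invariant lines. These are also invariant under $\mathfrak b$, contrary to irreducibility. Thus $A=\operatorname{End}\mathbb C^2$ and $\mathfrak g=\mathfrak{sl}(\mathcal S)$.

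*Proof of (ii).* Here $t=-1$, so $N_i^2=0$ and $T_i=\exp N_i$ for $1\le i<m$. We apply the Jordan–Wigner transformation to $\rho$. With the Pauli matrices $\sigma^x_j,\sigma^y_j,\sigma^z_j$ on the $j$th factor, put
$$\gamma_{2j-1}=\sigma_1^z\cdots\sigma^z_{j-1}\sigma_j^x,\qquad\gamma_{2j}=\sigma_1^z\cdots\sigma^z_{j-1}\sigma_j^y,\qquad\gamma_{2m+1}=\sigma_1^z\cdots\sigma_m^z.$$
These $2m+1$ involutions anticommute. The products $\gamma_k\gamma_l$ with $k<l$ span $\mathfrak{so}(2m+1)$ in its spin representation. Together with the $\gamma_k$, they span $\mathfrak{so}(E)$ in a half-spin representation, where $E=\mathbb C^{2m+2}$.

The traceless operators on the first factor are spanned by $\gamma_1,\gamma_2,\gamma_1\gamma_2$. Those on the last factor are quadratic in $\gamma_{2m-1},\gamma_{2m},\gamma_{2m+1}$. The operator $N_i$ is a nilpotent element of one simple factor of the $\mathfrak{so}(4)$ formed from $\gamma_{2i-1},\dots,\gamma_{2i+2}$. Thus $G$ normalizes $\mathfrak{so}(E)$, and $N_i$ is a long root element, of rank two on $E$.

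The Zariski closure of $\Delta$ is connected, and its Lie algebra $\mathfrak r\subset\mathfrak{so}(E)$ is generated by the conjugates of $N_1$. By Lemma 4, $\mathfrak r$ is irreducible and hence semisimple. Since $G$ normalizes $\mathfrak r$, we have $\mathfrak g=\mathfrak r$.

This algebra is simple. Indeed, $\mathcal S$ is a tensor product of modules over its simple ideals, and $N_1^2=0$ forces $N_1$ to lie in one ideal. For $m=2$, the operator $N_1$ has rank one, so there is only one tensor factor. For $m\ge3$, the centralizer of $T_1$ contains $T_m$ and a conjugate of $T_0$, so it maps onto $\Gamma/\Delta$. All conjugates of $N_1$ are then conjugate under $\Delta$, and they lie in the same ideal.

A proper parabolic subalgebra of $\mathfrak{so}(E)$ acts reducibly on $\mathcal S$. Therefore $\mathfrak g$ stabilizes no nonzero isotropic subspace of $E$. It follows that $E$ is an orthogonal sum of irreducible $\mathfrak g$-modules, of which at most one is trivial. On each nontrivial summand, $N_1$ has positive even rank. So there is exactly one nontrivial summand $E_1$, and its dimension is $2m+1$ or $2m+2$.

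The property $[N_1,[N_1,\mathfrak g]]\subset\mathbb CN_1$ is inherited from $\mathfrak{so}(E)$. Hence $N_1$ is a long root element of $\mathfrak g$, and $E_1$ has Dynkin index two. By [7], the image of an irreducible orthogonal representation of index two of a simple Lie algebra is the full orthogonal algebra, $\mathfrak{so}(7)$ in dimension eight, or $G_2$ in dimension seven. The last two cases require $m=3$, and $G_2$ has no irreducible representation of dimension eight. Consequently, $\mathfrak g$ is $\mathfrak{so}(2m+2)$ in a half-spin representation or $\mathfrak{so}(2m+1)$ in the spin representation.

If $h=1$, we may assume $\lambda\in\frac12+\mathbb Z$. Then $T_0=\gamma_1$, so all generators normalize the span of the $\gamma_k\gamma_l$. This span contains $N_1$, and hence $\mathfrak g=\mathfrak{so}(2m+1)$.

Finally, let $h=0$ and suppose that $\mathfrak g\cong\mathfrak{so}(2m+1)$. Conjugation gives a homomorphism $g\mapsto\bar g$ from $G$ to $SO(2m+1)$. We claim that $\operatorname{rank}(\bar g-1)\le2$ whenever $g$ satisfies a quadratic equation whose roots do not have ratio $-1$.

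If $g$ is semisimple, its eigenvalues are proportional to $\prod_js_j^{\pm1/2}$, where $1$ and the $s_j^{\pm1}$ are the eigenvalues of $\bar g$. At most one $s_j$ can then differ from $1$. Otherwise, $g$ is a multiple of $\exp N$ with $N^2=0$. Let $0,\pm k_1,\dots,\pm k_m$ be the weights on $\mathbb C^{2m+1}$ of an $\mathfrak{sl}(2)$ containing $N$. The largest spin weight is $\frac12\sum|k_j|\le1$, which proves the claim.

Now move $x_m$ alone on the sphere punctured at $0,1,\infty,x_1,\dots,x_{m-1}$. The $m+2$ standard loops have product $1$, and each is conjugate to $T_0$, $T_m$, $T_\infty^{-1}$ or $T_1^2$. Since $h=0$, the claim applies to all of them. They generate a normal subgroup of the pure braid group that contains a conjugate of $T_1^2$. As $\mathfrak g$ is simple, their image is dense in $SO(2m+1)$.

Scott's inequality [25] states that $\sum\operatorname{rank}(\bar g_i-1)\ge2d$ for generators with product $1$ of a nontrivial irreducible group of degree $d$. Here it gives $2(m+2)\ge2(2m+1)$, which is false for $m\ge2$. ∎

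**Theorem 5.** *Assume $m\ge2$ and (12). The monodromy group is finite, or equivalently all solutions of (3) are algebraic, if and only if $a,b,c,\theta$ are rational and one of the following holds:*

*(i) $\theta\in\mathbb Z$, and $(1-c,\ c-a-b,\ a-b)$ is a Schwarz triple;*

*(ii) $m=2$, $\theta\notin\mathbb Z$, two of $\lambda,\mu,\nu$ lie in $\frac12+\mathbb Z$, and $(\xi,\frac12+\theta,\frac12)$ is a Schwarz triple, where $\xi$ is the remaining one;*

*(iii) $m=3$, $\theta\in\pm\frac16+\mathbb Z$, and $\lambda,\mu,\nu\in\frac12+\mathbb Z$.*

*Proof.* Suppose that the group is finite. The eigenvalues in Lemma 1(ii) are roots of unity, so the parameters are rational. Theorem 4(iii) settles the case $\theta\in\mathbb Z$ in both directions. Let $\theta\notin\mathbb Z$. Then $2\theta\notin\mathbb Z$, since otherwise $T_1$ is a nontrivial unipotent operator. Theorem 4(i) gives $h\ge2$. If $m=2$, Lemma 1 now gives (ii).

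If $m\ge3$, both systems $(\lambda\pm\theta,\mu,\nu)$ of order $m-1$ have finite monodromy. Each therefore has at least two exponent differences in $\frac12+\mathbb Z$. The numbers $\lambda\pm\theta$ cannot both lie there, so $\mu,\nu\in\frac12+\mathbb Z$. By symmetry, $h=3$.

If $m\ge4$, the same conclusion applies to $(\lambda+\theta,\mu,\nu)$, which is impossible. If $m=3$, two applications of Lemma 1 show that $(\frac12+\theta,\frac12+\theta,\frac12)$ is a Schwarz triple. This gives (iii).

For the converse, we use the arithmetic argument of [2]. Suppose that the parameters are rational, that $\lambda,\mu\notin\mathbb Z$, and that the four systems $(\lambda\pm\theta,\mu,\nu)$ and $(\lambda,\mu\pm\theta,\nu)$ of order $m-1$ have finite monodromy. We show that $\mathcal S$ then has finite monodromy.

The two eigenspaces of $T_0$ are orthogonal for the Hermitian form of Theorem 3. On each of them, $\Gamma_0$ acts irreducibly through a finite group, so the form is definite there. The same holds for the eigenspaces of $T_m$. The operator $T_m$ commutes with $T_0$, and by Lemma 3 it is nonscalar on both eigenspaces of $T_0$. Hence each eigenspace of $T_0$ meets each eigenspace of $T_m$ nontrivially. All four signs therefore agree, and the form is definite.

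The entries of $\rho$ are cyclotomic integers. Every Galois conjugate of $\rho$ has the form $\rho(ka,kb,kc,k\theta)$ and retains the irreducibility and finiteness properties just used. It therefore also preserves a definite form. A group of integral matrices that is bounded in every complex embedding is finite.

In case (ii), arrange that $\xi=\lambda$. The four systems of order one then correspond to Schwarz triples. In case (iii), the four systems of order two belong to case (ii). The preceding argument applies to both cases. ∎

Case (iii) includes
$${}_2F_1^{(1/3;\,3)}\Bigl(\frac5{12},-\frac1{12};\frac56;X\Bigr),$$
which is an algebraic function of holonomic rank $8$. These parameters satisfy (12) for every $m$. Theorem 5 therefore shows that the same series is transcendental for every $m\ge4$.

## 5 Closed forms for the largest eigenvalue of a beta $F$-matrix

A function is *Liouvillian* if it is obtained from rational functions by finitely many algebraic extensions, primitives of closed one-forms and exponentials. This class contains all elementary functions. For a real matrix argument, we can treat reducible systems as well.

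**Theorem 6.** *Let $\beta=1$ and $m\ge2$, and assume (1). If one of $a,b,c-a,c-b$ lies in $-\mathbb N$, then $F=F_m(a,b;c)$ is a polynomial or a polynomial multiplied by $|I-X|^{c-a-b}$. Otherwise $F$ is transcendental. In the latter case, $F$ is not Liouvillian, provided that $m\ge3$ or that one of $\lambda,\mu$ lies outside $\frac12+\mathbb Z$.*

*Proof.* The first statement follows from (2). In the other case, assume $\operatorname{Re}a\le\operatorname{Re}b$. We first show that $N_1\ne0$ on $U=\mathcal HF$.

Suppose that $N_1=0$ on $U$. Then all conjugates of $T_1$ act trivially on $U$, so its elements are meromorphic along the diagonals. Both indicial roots there are $0$, so they are holomorphic along the diagonals.

Let $f\in U$ be the function (8). For fixed $x'$, the function $(-x_m)^bf$ is then single-valued and holomorphic in $1<|x_m|\le\infty$. Hence $g_0(x')$ is its mean value over $|x_m|=2$. Keep $x_1,\dots,x_{m-2}$ on a small torus and let $x_{m-1}\to-\infty$. The local expansion in $x_{m-1}$ is uniform for $|x_m|=2$, and it gives
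$$g_0(x')=O\bigl(|x_{m-1}|^{-\operatorname{Re}a}\log|x_{m-1}|\bigr).$$
By the maximum principle, this bound also holds at $x_1=\dots=x_{m-2}=0$.

There, by Lemma 2, $g_0$ is a nonzero multiple of the classical function
$${}_2F_1\bigl(a-\tfrac12,b;c-\tfrac12;x_{m-1}\bigr)\sim\frac{\Gamma(c-\frac12)\Gamma(b-a+\frac12)}{\Gamma(b)\Gamma(c-a)}(-x_{m-1})^{1/2-a}.$$
This contradicts the bound. Thus $T_1$ is a nontrivial unipotent operator on $U$, and $F$ has infinitely many branches.

Suppose that $F$ is Liouvillian. By Kolchin's theorem [23, Theorem 1.43 and Appendix D], the Zariski closure of the monodromy on $U$ has a solvable identity component. Its unipotent elements are then simultaneously triangular. Hence $NN'$ is nilpotent on $U$ for any two conjugates $N,N'$ of $N_1$.

If $m\ge3$, this contradicts $N_1N_2N_1=-N_1$. If $\lambda\notin\frac12+\mathbb Z$, put $N'=T_0N_1T_0^{-1}$. By (5), (13) and $N_1^2=0$,
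$$N_1N'N_1=-e(-\lambda)(1+e(\lambda))^2N_1,$$
which is again a contradiction. If $\mu\notin\frac12+\mathbb Z$, use $T_m$ and $N_{m-1}$ in the same way. ∎

Let $A\sim W_m^\beta(n,\Sigma_1)$ and $B\sim W_m^\beta(p,\Sigma_2)$ be independent, with $p\ge m$ and $n\ge1$. Let $q_1$ be the largest eigenvalue of $B^{-1/2}AB^{-1/2}$. Let $Z=\operatorname{diag}(z_1,\dots,z_m)$ contain the eigenvalues of $x\Sigma_2\Sigma_1^{-1}$. Then
$$\Pr(q_1<x)=C\,|Z|^{n\theta}\,{}_2F_1^{(\beta;m)}\bigl(n\theta,(n+p)\theta;(m+n-1)\theta+1;-Z\bigr),\tag{15}$$
where $C>0$ does not depend on $Z$. This is proved in [27] for $n<m$ and $\beta=1,2,4$, and in [6] for $n\ge m$ and the beta ensemble with any $\beta>0$. In the remaining cases, we take the right side of (15) as the definition.

**Corollary 1.** *Let $\beta>0$. Let $j_0$ be the least $j\in\mathbb N$ such that $(p-m+1+j)\beta/2$ is an integer, with $j_0=\infty$ if there is none. The holonomic rank of (15), as a function of $z_1,\dots,z_m$, is*
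$$\sum_{i=0}^{\min(m,\,n,\,j_0)}\binom mi.$$

*Proof.* The factor $|Z|^{n\theta}$ does not change the rank. For $j<m$, the numbers $c-j\theta$, $b-j\theta$ and $c-a-j\theta$ are positive. Thus (1) holds and $J'\ge m$. Also, $a-j\theta=(n-j)\theta$ and $c-b-j\theta=1-(p-m+1+j)\theta$, so $J=\min(n,j_0)$. Theorem 1 gives the result. ∎

**Corollary 2.** *Let $\beta=1$. If $p-m$ is odd, then (15) is algebraic and has holonomic rank $1$. If $p-m$ is even, then it has holonomic rank $m+1$, and for $m\ge2$ it is not a Liouvillian function of $z_1,\dots,z_m$.*

*Proof.* We have $j_0=0$ in the first case and $j_0=1$ in the second. The numbers $a$, $b$ and $c-a$ are positive, while $c-b=(m-p+1)/2$ lies in $-\mathbb N$ exactly when $p-m$ is odd. If $p-m$ is even, one of $\lambda=-n/2$ and $\mu=(m-p-n+1)/2$ is an integer. Theorem 6 now applies. ∎

The source of the rank $m+1$ can be seen explicitly. For $\beta=1$ and $p=m$, we have $c-b=\frac12$, so the first relation in (2) leaves only partitions with one part. The resulting series is a Lauricella function $F_D$, which is a single Euler integral. The Sekiguchi operator
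$$\mathcal D(w)=\prod_{i<j}(z_i-z_j)^{-1}\det\Bigl[z_i^{m-j}\Bigl(z_i\frac{\partial}{\partial z_i}+\frac{m-j}2+w\Bigr)\Bigr]$$
multiplies $C^1_\kappa$ by $\prod_i(\kappa_i+(m-i)/2+w)$ [22, (1.1)]. With $w=b-(m-1)/2$, it raises $b$ by one, up to a constant. For $p=m+2k$, we thus obtain
$$\Pr(q_1<x)=C'|Z|^{n/2}\prod_{l=0}^{k-1}\mathcal D\Bigl(\frac{n+1}2+l\Bigr)\left[|I+Z|^{(1-n)/2}\int_0^1\frac{s^{(m-1)/2}(1-s)^{n/2-1}}{|I+sZ|^{1/2}}\,ds\right],$$
where $C'$ is a constant. All the transcendence comes from one hyperelliptic integral and its derivatives.

Table 1 gives values of the formula in Corollary 1. The first three parameter sets appear in the numerical section of [27], and the first of them is the rootstock example.

**Table 1.** Holonomic rank of $\Pr(q_1<x)$ for a general covariance matrix.

| $(m,n,p)$ | $2^m$ | $\beta=1$ | $\beta=2/3$ | $\beta$ irrational |
|---|---|---|---|---|
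| $(4,3,28)$ | 16 | 5 | 11 | 15 |
| $(5,4,20)$ | 32 | 1 | 16 | 31 |
| $(15,4,20)$ | 32768 | 1 | 1 | 1941 |
| $(15,4,21)$ | 32768 | 16 | 121 | 1941 |

## 6 Conclusion

We obtained the monodromy of Muirhead's system up to semisimplification, its irreducibility criterion, and the list of its finite irreducible monodromy groups. For irreducible systems with $m\ge2$ and $h\le1$, the differential Galois group takes one of three forms, according as $\beta$ is even, odd or nonintegral.

For a real $F$-matrix with $m\ge2$ and a general covariance matrix, the known finite series are the only Liouvillian cases of the largest eigenvalue distribution. In the other cases, the smallest rational Pfaffian system has size $m+1$ instead of $2^m$. Its coefficients depend on $p$, and we make no claim about the running time of the HGM based on it. We have not determined the infinite Galois groups with $h\ge2$ when $\beta$ is not even, or the algebraic solutions of reducible systems when $\beta\ne1$.
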